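# Global and local maxima of the likelihood of probabilistic splice graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A probabilistic splice graph (PSG) describes the isoforms of a gene with a few edge weights, which are fitted to RNA-Seq reads by local search. Full-length isoform models have a concave log-likelihood, but it is not known whether local search remains reliable once the model is factorized.

**Results:** We study this question for error-free reads with known alignments. For single-end reads that cover every junction, a comparison with junction counts can certify that a stationary point is the only one. The test succeeds with high probability on sufficiently deep data from the model. Nevertheless, maximizing the likelihood is NP-hard, even when all read counts are within any fixed factor $1+\varepsilon$ of their expectations. For paired-end reads of length $L$ separated by a fixed gap, even infinite data from the model can have false local maxima. Among genes with positive edge weights and a constitutive first exon at least as long as a fragment, this never happens for gaps up to $\sqrt L/5-1$. For large $L$, a gap of $\lceil 100L/\log L\rceil$ can produce exponentially many.

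**Supplementary information:** All proofs follow the references.

## 1 INTRODUCTION

A gene with several alternatively spliced regions can have exponentially many isoforms, and a short read reveals only part of one. LeGault and Dewey (2013) addressed both difficulties by fitting *probabilistic splice graphs* (PSGs) to RNA-Seq data. A PSG treats a transcript as a Markov chain on exonic segments. They estimated its weights with an Expectation-Maximization (EM) algorithm in which each iteration takes polynomial time.

General theory guarantees only that EM approaches stationary points (Wu, 1983). This suffices for full-length isoform models, whose log-likelihood is concave. In a PSG, however, a read that crosses two junctions can contribute a non-concave term. In this article, we ask whether factorizing the model creates false maxima, and how a user could tell. To our knowledge, this question has not been studied. We assume throughout that reads are error-free and that their alignments are known.

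First, we give a test for global optimality with single-end reads. LeGault and Dewey compared their EM estimates with simple junction-read (JR) estimates in order to check their model. We show that sufficient agreement between the two proves that the likelihood has no other stationary point. With uniform and sufficiently deep coverage of every junction, the test succeeds with high probability.

Second, we show that an arbitrarily small relative bias in coverage makes maximum likelihood (ML) estimation NP-hard. The hard genes have only polynomially many isoforms, so the difficulty comes from the factorization itself.

Lastly, we show that paired-end reads can create false maxima with no bias and no sampling noise. A gene with six exons suffices. For larger genes and long reads, the unsequenced gap can be a vanishing fraction of the fragment.

### 1.1 Related work

Concavity for full-length models appears in Jiang and Wong (2009), Li *et al.* (2010) and, for paired-end data, Rossell *et al.* (2014). Bernard *et al.* (2014) and Ma *et al.* (2021) avoided listing isoforms by expressing such models as flows on an enlarged graph. We borrow their flow coordinates. When no read crosses two junctions, the PSG likelihood is a concave function of the kind they study. Our results concern the remaining case.

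Tomescu *et al.* (2015) proved NP-hardness for explaining a splice graph with few isoforms. Our problem has no sparsity constraint. Our reduction uses the familiar idea behind the hardness of concave-cost flow problems (Guisewite and Pardalos, 1990).

The single-end PSG likelihood resembles the sliding-window composite likelihood of a Markov chain, whose efficiency and robustness were analyzed by Hjort and Varin (2008). Ermini Leaf (2022) found local optima numerically for chains observed only every few steps. Our six-exon example exploits the ambiguity of matrix roots familiar from that setting, although here every transition is also observed directly.

For other models, Jin *et al.* (2016) found false maxima with infinite data, and Balakrishnan *et al.* (2017) proved local contraction of EM when little data is missing. Our result for short gaps is global. One step of its proof adapts the Hellinger subadditivity of Daskalakis and Pan (2017).

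## 2 METHODS

We first describe the read model, then rewrite its likelihood in terms of flows, and then state the test.

### 2.1 PSG notation and read model

A PSG is a directed acyclic graph $G=(V,E)$ with non-adjacent start and end vertices. Every other vertex $v$ is called *inner* and has $\ell_v\ge1$ bases. A *transcript* is a path from start to end, and every vertex lies on one. A *junction* is an edge leaving an inner vertex.

The weights $\alpha_e\ge 0$ on the edges leaving a vertex sum to one, and the frequency of a transcript is the product of its weights. Let $x_e$ and $x_v$ be the total frequencies of the transcripts that use $e$ and $v$. Then $x$ is a unit flow, $\alpha_e=x_e/x_v$ for $e=(v,u)$, and the mean transcript length is $D(x)=\sum_v\ell_vx_v$. Sums over $v$ and $e$ range over inner vertices and junctions.

As in LeGault and Dewey (2013), a fragment comes from a transcript with probability proportional to frequency times length. It begins at a uniformly chosen base and may run into the poly(A) tail. A single-end read consists of its first $L\ge2$ bases. For paired-end data, we give fragments a fixed length $F=2L+g$ and observe $L$ bases at each end. We call $g\ge1$ the *gap*. The position in $G$ of each sequenced base is known, and we use no prior.

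A point of finite log-likelihood is *stationary* if no feasible direction has a positive derivative. A *false maximum* is a local maximum that is not global. The *population* log-likelihood is the expected log-likelihood, which corresponds to infinite data.

### 2.2 The likelihood in terms of flows

Given $N$ single-end reads, let $c_v$ count those that begin in $v$ and let $a_e$ count those that cross $e$. Let $a_v$ be the sum of $a_e$ over the edges leaving $v$, and put $b_v=a_v-c_v$. The log-likelihood is

$$\Lambda(\alpha)=\sum_v c_v\log x_v+\sum_e a_e\log\alpha_e-N\log D(x).$$

Suppose that every $a_e$ is positive. Then $\Lambda$ is finite exactly when $x$ is positive on all junctions, and on this set $\alpha\mapsto x$ is a smooth bijection with a smooth inverse. For such flows, now of any total value, define

$$J(x)=\sum_e a_e\log x_e-\sum_v b_v\log x_v-D(x).\tag{1}$$

We have $J(x)=\Lambda(\alpha)+N\log D(x)-D(x)$. The stationary points of $J$ are therefore those of $\Lambda$, scaled so that $D(x)=N$. Only vertices with $b_v>0$ can spoil the concavity of $J$.

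### 2.3 A test for global optimality

**PROPOSITION 1.** *Suppose that every junction is crossed by a single-end read. If $\hat\alpha$ is stationary and*

$$b_v\hat\alpha_e<a_e\quad\text{for every junction }e=(v,u),\tag{2}$$

*then $\hat\alpha$ is the global maximum and the only stationary point.*

The Supplementary Material contains the proofs of this and all later propositions. The JR estimate of $\alpha_e$ is $a_e/a_v$. Where $b_v>0$, condition (2) says that $\hat\alpha_e$ exceeds the JR estimate by a factor of less than $a_v/(a_v-c_v)$. Elsewhere it holds automatically. Given the counts, it is checked in $O(|E|)$ time.

## 3 RESULTS

We consider single-end reads with uniform coverage, single-end reads with biased coverage, and paired-end reads. Each graph that we construct can be realized as a first-order exon graph by placing its vertices along a chromosome in topological order.

### 3.1 Single-end reads with uniform coverage

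Let reads be sampled from transcript frequencies $\mu$, which need not be those of a PSG. Let $y$ be the flow of $\mu$. Assume that $y$ is positive on every edge, and put $\alpha^*_e=y_e/y_v$.

**PROPOSITION 2.** *Suppose that either*

1. *$\mu$ is the distribution of a PSG on $G$, or*
2. *every path from the start vertex through the last base of an inner vertex with outdegree at least two has at least $L-1$ bases.*

*Then $\alpha^*$ is the only stationary point of the single-end population log-likelihood.*

*Moreover, let $0<\delta<1$, $K=|V|+|E|$, $W=3K\log(2K/\delta)$ and $\gamma_v=\min\{1,\ell_v/(L-1)\}$. Suppose that $\gamma_v^2\,\mathbb E[a_e]\ge25W$ for every junction $e=(v,u)$. Then, with probability at least $1-\delta$, the ML estimate passes the test of Proposition 1 and every junction satisfies*

$$\Big|\sqrt{\hat\alpha_e/\alpha^*_e}-1\Big|\le2\sqrt{W/\mathbb E[a_e]}.$$

LeGault and Dewey suggested that edge weights may remain accurate when a PSG omits true dependencies. The second case proves this for single-end reads, provided that no branching occurs within a read length of the 5′ end. In that case, agreement between the PSG and JR estimates is expected whether or not splicing events are independent.

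### 3.2 Single-end reads with biased coverage

**PROPOSITION 3.** *Fix $L\ge3$ and $\varepsilon>0$. Given $G$ and a list of aligned single-end reads, it is NP-hard to approximate $\max\Lambda$ to within an additive error of one. This holds even if every transcript has three exons and, for some weights (possibly zero on some edges), the count of every possible read is within a factor $1+\varepsilon$ of its expectation.*

In the construction, a slight excess of reads on some long exons forces extra flow through short exons. The convex terms in (1) then reward sending that flow through as few short exons as possible.

### 3.3 Paired-end reads

**3.3.1 A gene with six exons.** Take three consecutive pairs of mutually exclusive exons, with each exon joined to both exons of the next pair. The outer exons have length $F$ and the middle exons have length $\ell\le g$. Write the three choices as $A,B,C\in\{-1,1\}$. Let $\alpha(\theta)$ denote the weights for which $A$ is uniform and $\Pr(B=A\mid A)=\Pr(C=B\mid B)=(1+\theta)/2$. Put $n=2L+\ell-2$ and $h=g-\ell+1$.

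**PROPOSITION 4.** *Let the true weights be $\alpha(\theta)$, where $0<\theta<1$ and $h^2\theta^2>4n(n+h)$. Let $s$ be the larger root of $(n+h)s^2-h\theta s+n=0$. Then $\alpha(-s)$ is a strict false maximum of the paired-end population log-likelihood.*

For example, take $L=37$, $F=600$, $\ell=6$ and $\theta=0.9$. Junctions whose true weight is $0.95$ have weight about $0.23$ at the false maximum.

The same gene shows that robustness to dependence is also lost. Suppose that $A=C$ is uniform and that $B$ is uniform and independent of $A$. If $h>n$, the true junction frequencies are not even a local maximum (Section S4). For $L=37$ and $\ell=6$, this happens once $F\ge158$.

**3.3.2 Dependence on the length of the gap.** Call a PSG *regular* if its weights are positive and all its transcripts begin with the same inner vertex, of length at least $F$.

**PROPOSITION 5.** *If paired-end data come from a regular PSG and $L\ge25(g+1)^2$, then the true weights are the only stationary point of the population log-likelihood.*

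This bound does not depend on the graph or on its weights. One might expect it to extend to gaps that are a small fixed fraction of $L$, since nearly all of each fragment is then sequenced. It does not.

**PROPOSITION 6.** *Let $L$ be sufficiently large and let $100L/\log L\le g\le L$. For every $r\ge1$, there is a regular PSG with $O(r\sqrt L)$ vertices whose paired-end population log-likelihood has at least $2^r-1$ false maxima. At each of them, the fitted and true isoform distributions are at total variation distance at least $1-L^{-1/7}$.*

In the construction, a false route explains the pairs from one group of transcripts while passing through the exons of other groups. Its traffic makes their true routes improbable, so their pairs are also assigned to false routes.

## 4 DISCUSSION

For single-end reads with known alignments, factorization is computationally harmless when coverage is deep and uniform, but slight bias makes it intractable in the worst case. Condition (2) can certify an individual fit at almost no cost, although its failure does not show that a fit is wrong. For paired-end data, our results suggest initializing EM with a fit to the first mates alone, to which Propositions 1 and 2 apply.

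We have not treated ambiguous alignments, sequencing errors, priors or variable fragment lengths. The genes in Propositions 3 and 6 are artificial, and Proposition 6 needs values of $L$ far beyond those used in practice. We make no claim about how often false maxima occur in real genes. We also have not determined the exact order of the shortest gap that permits them for regular PSGs. It lies between $\sqrt L$ and $L/\log L$.

## SUPPLEMENTARY MATERIAL

Symbols introduced in a proof are local to it. For $p,q>0$, put $d(p,q)=p\log(p/q)-p+q$. The inequality $\log t\le t-1$ gives

$$(\sqrt p-\sqrt q)^2\le d(p,q)\le(p-q)^2/q.\tag{3}$$

### S1 Proof of Proposition 1

Let $\hat x$ be the flow of $\hat\alpha$, scaled so that $D(\hat x)=N$. Let $x\ne\hat x$ be any flow that is positive on the junctions. Put $z_e=x_e/\hat x_e$ and $z_v=x_v/\hat x_v$. Then $z_v$ is the $\hat\alpha$-weighted average of $z_e$ over the edges leaving $v$.

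The function $\psi(z)=z+1/z-2$ is convex and nonnegative, and it vanishes only at $1$. By (1) and Jensen's inequality,

$$\langle\nabla J(x)-\nabla J(\hat x),\hat x-x\rangle=\sum_ea_e\psi(z_e)-\sum_vb_v\psi(z_v)\ge\sum_{e=(v,u)}\big(a_e-\max\{b_v,0\}\hat\alpha_e\big)\psi(z_e).$$

The last sum is positive by (2), because a flow is determined by its values on junctions. Stationarity gives $\langle\nabla J(\hat x),\hat x-x\rangle\ge0$. Hence $\langle\nabla J(x),\hat x-x\rangle>0$. Thus $x$ is not stationary, and $J$ increases strictly along every segment ending at $\hat x$. ∎

The proof does not require the multiplicities of the reads to be integers.

### S2 Proof of Proposition 2

*The population.* Scale $\mu$ and $y$ so that $D(y)=N$. Each base of a transcript $t$ then begins $\mu(t)$ reads on average. A read crosses $e=(v,u)$ exactly when it begins in one of the last $L-1$ bases before $e$. Let $p_v(t)$ be the number of bases of $t$ up to the end of $v$. Then

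$$\mathbb E[c_v]=\ell_vy_v,\qquad \mathbb E[a_e]=\sum_{t\ni e}\mu(t)\min\{L-1,p_v(t)\}=k_vy_e,$$

where $k_v\in(0,L-1]$ depends only on $v$. In case 1 this follows from the Markov property. In case 2 either $k_v=L-1$ or $v$ has a single out-edge.

With these expected counts, $b_v=(k_v-\ell_v)y_v$. The derivative of $J$ at $y$ along a signed flow $f$ is $\sum_v[k_v-(k_v-\ell_v)-\ell_v]f_v=0$. Also $b_v\alpha_e^*=(k_v-\ell_v)y_e<k_vy_e$. Proposition 1 gives the first claim.

*The sample.* Index the counts $c_v$ and $a_e$ together as $n_i$, with means $m_i$. Each is binomial. For a junction $e=(v,u)$ we have $m_v\ge\gamma_vk_vy_v\ge\gamma_vm_e$, so every mean is at least $25W$. By the Chernoff bound, with probability at least $1-\delta$ we have $(n_i-m_i)^2/m_i\le W/K$ for all $i$. Assume this event. Then all counts are positive and $\sum_i(n_i-m_i)^2/m_i\le W$.

For a flow $x$, define $m_v(x)=\ell_vx_v$ and $m_e(x)=k_vy_v\alpha_e$. Since $\sum_em_e(x)$ is constant,

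$$J(x)=\text{const}-\sum_id(n_i,m_i(x)).$$

A maximizer $\hat x$ exists because the set of weights is compact. As $m_i(y)=m_i$, comparing $\hat x$ with $y$ and using (3) gives $\sum_id(n_i,m_i(\hat x))\le W$.

Fix $e=(v,u)$, and put $S=k_vy_v$ and $\eta=\gamma_v/5$, so that $W\le\eta^2m_e\le\eta^2S$. By (3), both $\sqrt{S\hat\alpha_e}$ and $\sqrt{m_e}=\sqrt{S\alpha_e^*}$ are within $\sqrt W$ of $\sqrt{a_e}$. This proves the accuracy bound. Since $a_e\ge(1-\eta)m_e\ge0.8m_e$, it also gives

$$S\hat\alpha_e\le(1+1.2\eta)^2a_e.$$

By Cauchy–Schwarz, $a_v\le S+\sqrt{SW}\le(1+\eta)S$. Since $m_v\ge\gamma_vS$,

$$c_v\ge m_v\big(1-\sqrt{W/m_v}\big)\ge\gamma_vS\big(1-\eta/\sqrt{\gamma_v}\big)\ge4\eta S.$$

Therefore $b_v\le(1-3\eta)S$, and $b_v\hat\alpha_e\le(1-3\eta)(1+1.2\eta)^2a_e\le \exp(-0.6\eta)\,a_e<a_e$. ∎

### S3 Proof of Proposition 3

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). The input is a family $\mathcal S$ of triples from a set $U$ of size $3q$, and the question is whether some subfamily partitions $U$.

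*The gene.* For each $i\in U\cup\mathcal S\cup\{0\}$, create a transcript $A_i\to B_i\to C_i$, called lane $i$, with exon lengths $M+L-1$, $1$ and $M+L-1$. The integer $M$ is chosen below. Add an edge $A_u\to B_S$ whenever $u\in S$, and an edge $B_S\to C_0$ for every $S\in\mathcal S$.

*The reads.* Let $R=\lceil1/\varepsilon\rceil$, $\pi_u=R$, $\pi_S=1$ and $\pi_0=3qR$. Take $\pi_i$ copies of the read beginning at each base of lane $i$. Then multiply by $1+1/R$ the counts of the reads that lie wholly inside some $A_u$ or inside $C_0$.

Under the PSG that gives lane $i$ a frequency proportional to $\pi_i$, a read of lane $i$ has expected count between $\pi_i$ and $(1+1/R)\pi_i$. All other reads have count and expectation zero. The counts therefore satisfy the stated restriction.

*The likelihood.* Call the $A_i$ and $C_i$ outer vertices. Let $p_v$ be the count of each of the $M$ reads wholly inside an outer vertex $v$. These numbers have the same sum $T$ over the $A_i$ as over the $C_i$. Scale all flows to have value $T$. Then $D$ is constant.

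Each of the $L-2$ reads that meet all three exons of lane $S$ has probability proportional to $x_{A_S}x_{C_S}/x_{B_S}$. Every other observed read has probability proportional to the flow at one outer vertex. Hence $\Lambda=\kappa-MP(x)+\rho(x)$ for an explicit constant $\kappa$, where

$$P(x)=\sum_{v\text{ outer}}d(p_v,x_v),\qquad\rho(x)=\sum_{v\text{ outer}}r_v\log\frac{x_v}{p_v}-(L-2)\sum_S\log x_{B_S}.$$

The integers $r_v\ge0$ do not depend on $M$, and their sum $r$ is polynomially bounded. Since $r_{A_S}\ge L-2$ and $x_{B_S}\ge x_{A_S}$, we have $\rho\le r\log T$. Put $\rho_0=-(L-2)q\log4$.

*If an exact cover exists,* send $\pi_i$ units along each lane. Send one more unit along $A_u\to B_S\to C_0$ for each $S$ in the cover and each $u\in S$. Then $P=0$ and $\Lambda=\kappa+\rho_0$.

*If no exact cover exists,* suppose that $\Lambda\ge\kappa+\rho_0-1/8$ at some $x$. Then $P(x)\le(r\log T-\rho_0+1)/M$. By (3), $|x_v-p_v|\le2\sqrt{TP(x)}$ at outer vertices. A polynomially large $M$ makes this at most $\xi=1/[100(r+4L|\mathcal S|)]$.

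The flow from $A_u$ to the vertices $B_S$ totals $x_{A_u}-x_{C_u}\ge1-2\xi$. Let $f_{uS}$ be the fraction of it that goes to $B_S$, and put $f_S=\sum_{u\in S}f_{uS}\in[0,3]$. Then $\sum_Sf_S=3q$ and $x_{B_S}\ge(1-2\xi)(1+f_S)$.

We claim that $\sum_S\min\{f_S,3-f_S\}\ge1$. The triples with $f_S>3/2$ do not form an exact cover. If they miss some $u$, the triples containing $u$ contribute at least $\sum_Sf_{uS}=1$. If two of them, $S$ and $S'$, share $u$, they contribute at least $(1-f_{uS})+(1-f_{uS'})\ge1$. This proves the claim.

Concavity, checked at $f=0,3/2,3$, gives $\log(1+f)\ge\frac f3\log4+\frac17\min\{f,3-f\}$ on $[0,3]$. Thus

$$\rho(x)\le\xi r+4\xi L|\mathcal S|-(L-2)\big(q\log4+\tfrac17\big)\le\rho_0+\tfrac1{100}-\tfrac17<\rho_0-\tfrac18.$$

This is a contradiction, since $P\ge0$. Repeating every read 24 times increases the separation between the two cases from $1/8$ to $3$. ∎

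### S4 Proof of Proposition 4

All transcripts have the same length. Up to constants, the population log-likelihood is therefore a sum, over fragment positions, of the expected log-probability of the choices seen by the pair.

There are $\ell$ positions that show exactly $(A,B)$, $\ell$ that show $(B,C)$, $2L-2$ that show $(A,B,C)$ and $h$ that show $(A,C)$. The others show $A$ alone or $C$ alone. Their terms are maximal whenever $A$ and $C$ are uniform, so it suffices to find a strict local maximum of

$$(2L+2\ell-2)\,\mathbb E\log p(B)+n\,\mathbb E\log[p(A\mid B)p(C\mid B)]+h\,\mathbb E\log p(A,C).\tag{4}$$

Use the five coordinates defined by

$$2p(B)=1+\beta B,\quad 2p(A\mid B)=1+A(\lambda_1+t_1B),\quad 2p(C\mid B)=1+C(\lambda_2+t_2B).$$

Function (4) is even in $(\beta,\lambda_1,\lambda_2)$. Where these three coordinates vanish, its gradient in them is zero and its Hessian has two blocks, which we treat separately.

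*The coordinates $t_1,t_2$.* Let $f_a(t)=\frac{1+a}2\log(1+t)+\frac{1-a}2\log(1-t)$, so that $f_a'(t)=(a-t)/(1-t^2)$. Up to a constant, (4) restricts to

$$nf_\theta(t_1)+nf_\theta(t_2)+hf_{\theta^2}(t_1t_2).$$

Write $t_1=-\sigma \exp(\tau)$ and $t_2=-\sigma \exp(-\tau)$. This function is even in $\tau$. Its second derivative in $\tau$ is negative, because the derivative of $f_\theta(-u)$ with respect to $\log u$ is $-u(\theta+u)/(1-u^2)$, which has negative slope. At $\tau=0$, its derivative in $\sigma$ is

$$\frac{2(\theta+\sigma)}{1-\sigma^4}\big[h\sigma(\theta-\sigma)-n(1+\sigma^2)\big].$$

The bracket has two simple roots in $(0,\theta)$ and decreases through the larger root $s$. The gradient therefore vanishes at $(\sigma,\tau)=(s,0)$, and this block is negative definite.

*The other coordinates.* Fix $t_1=t_2=-s$. The first two terms of (4) have a negative definite Hessian in $(\beta,\lambda_1,\lambda_2)$. With $m_i=\lambda_i-s\beta$,

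$$4p(A,C)=1+Am_1+Cm_2+AC(s^2+m_1m_2-s^2\beta^2).$$

The quadratic part of $\mathbb E\log p(A,C)$ is therefore

$$\frac{\theta^2-s^2}{1-s^4}(m_1m_2-s^2\beta^2)-\frac12\mathbb E\frac{(Am_1+Cm_2)^2}{(1+s^2AC)^2}\le\left[\frac{\theta^2-s^2}{1-s^4}-\frac{1+\theta^2}{(1+s^2)^2}\right]\frac{(m_1+m_2)^2}4.$$

Here we kept only the event $AC=1$ in the expectation. The bracket is nonpositive because $2\theta^2s^2\le1+s^4$. Thus $\alpha(-s)$ is a strict local maximum. It is not global, because it gives the wrong distribution of $(A,B)$. ∎

For the dependent example in Section 3.3.1, the value of (4) at $\alpha(t)$ is $n\log(1-t^2)+h\log(1+t^2)$ plus a constant. If $h>n$, this exceeds its value at $t=0$ for all small $t\neq0$.

### S5 Proof of Proposition 5

Split the inner vertices into single bases, which adds no parameters. Treat the end vertex as absorbing. Call an edge *early* if it joins two bases of the original first exon, and *late* otherwise. Early edges have weight one. A fragment has $2L-2$ observed steps and $k=g+1$ hidden steps. Put $w=k/(F-1)$. The hypothesis gives $F-1\ge50k^2$, so $w\le1/2$ and $F-1\ge16$.

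For nonnegative vectors, put $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex and does not increase when coordinates are merged. We regard flows as vectors indexed by junctions.

*The stationarity equation.* Let $y$ be the true flow. Finite likelihood requires positive weights. For a positive flow $x$ with weights $\alpha$, let $P_x$ be the measure on $k$-step walks from inner vertices that gives a walk from $v$ the mass $x_v\prod\alpha_e$. As in Section 2.2, it suffices to consider stationary points of

$$\sum_v(y_v\log x_v-x_v)+(2L-2)\sum_ey_e\log\alpha_e+\sum_{v,u}P_y(v,u)\log\alpha^{(k)}(v,u).$$

Here $P_y(v,u)$ is the mass of the walks from $v$ to $u$, where $u$ may be the end vertex, and $\alpha^{(k)}$ is the $k$-step transition probability. Regularity ensures that boundary corrections at the 5′ end involve only early edges, and so vanish.

Let $x$ be stationary. Let $Q$ have the same endpoint masses as $P_y$, and the same conditional distribution given the endpoints as $P_x$. Write $Q[e]$ for the mass of the walks that use $e$. The gradient of the last sum is $\sum_eQ[e]\nabla\log\alpha_e$.

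Define $z_e=y_e+(Q[e]-P_y[e])/k$. This is a flow, because $Q$ and $P_y$ have the same endpoint masses. It equals $y_e$ on early edges and $Q[e]/k$ on late edges. Put

$$n=(1-w)y+wz,\qquad\nu_e=n_e/n_v,\qquad m_v=\sqrt{n_vy_v},\qquad\chi_v^2=\sum_{e\text{ leaving }v}\frac{(\nu_e-\alpha_e)^2}{\alpha_e}.$$

The derivative in the direction $n-x$ vanishes:

$$\sum_v\Big(\frac{y_v}{x_v}-1\Big)(n_v-x_v)+(F-1)\sum_v\frac{n_v^2}{x_v}\chi_v^2=0.$$

Completing the square gives

$$\sum_v\frac{(x_v-m_v)^2+(F-1)n_v^2\chi_v^2}{x_v}=\sum_v(\sqrt{n_v}-\sqrt{y_v})^2\le H(n,y)^2.\tag{5}$$

*Bounding $H(x,y)$ by $H(n,y)$.* Put $u_e=m_v\nu_e$. The edges leaving $v$ contribute to $H(x,u)^2$ at most

$$\min\big\{x_v+m_v,\ (\sqrt{x_v}-\sqrt{m_v})^2+\sqrt{x_vm_v}\,\chi_v^2\big\}.$$

If $x_v>4m_v$, the first expression is at most $\frac{20}9(x_v-m_v)^2/x_v$. Otherwise $\sqrt{x_vm_v}\le8m_v^2/x_v\le16n_v^2/x_v$, and the second is at most the summand on the left of (5). Hence $H(x,u)\le\frac32H(n,y)$.

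Since $m_v$ lies between $n_v$ and $y_v$, we also have $H(u,n)\le H(n,y)$. The triangle inequality gives $H(x,y)\le\frac72H(n,y)$.

*Bounding $H(n,y)$ by $H(x,y)$.* Convexity gives $H(n,y)^2\le wH(z,y)^2$. On late edges, $z$ and $y$ are the averages of the $k$ single-step marginals of $Q$ and $P_y$, so $H(z,y)\le H(Q,P_y)$. Further, $H(Q,P_x)$ equals the distance between the endpoint masses of $P_y$ and $P_x$. It follows that $H(Q,P_y)\le2H(P_x,P_y)$.

Let $h_v$ be the distance $H$ between the fitted and true weights leaving $v$. Then

$$H(x,y)^2=\sum_v(\sqrt{x_v}-\sqrt{y_v})^2+\sum_v\sqrt{x_vy_v}\,h_v^2.$$

For walks with no steps, $H(P_x,P_y)^2$ is the first sum. After any number of steps, the masses at $v$ are at most $x_v$ and $y_v$. By Cauchy–Schwarz, each additional step therefore adds at most the second sum. Thus $H(P_x,P_y)^2\le kH(x,y)^2$.

Combining these bounds gives $H(x,y)^2\le49wk\,H(x,y)^2\le\frac{49}{50}H(x,y)^2$. Hence $x=y$. ∎

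### S6 Proof of Proposition 6

Put $m=\lfloor L^{1/6}\rfloor$, $n=2(L-m-1)$, $h=g-m+1$ and $w=h/(n+h)$. For large $L$ we have $49/\log L\le w\le1/2$. Since $8/49<1/6$, we may assume that

$$m\ge64\exp(8/w)/w^2.\tag{6}$$

*The gene.* A *module* has origins $o_j$ and destinations $d_j$ of length $F$, with indices taken modulo $m+1$. It also has single-base vertices $v_{i,t}$, for $i$ modulo $m+1$ and $1\le t\le m$. Its edges are those of two families of paths:

- *express* paths $o_i\to v_{i,1}\to\dots\to v_{i,m}\to d_i$;
- *local* paths $o_{i+t}\to v_{i,t}\to d_{i+t}$.

Insert $t-1$ private single-base vertices into the first connection of each local path, and $m-t$ into the second. Every path then has exactly $m$ *middle* bases. We call the local edge leaving $v_{i,t}$ its *exit*.

From $v_{i,t}$ one can reach only $d_i$ and the $d_{i+t'}$ with $t\le t'\le m$. The paths from $o_j$ to $d_j$ are therefore exactly one express path and $m$ local paths.

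Place $r$ modules in series, with a constitutive exon of length $F$ before each module and after the last. For now, let the truth be uniform on the local paths of each module, independently across modules. This is a PSG distribution, because local paths share no middle vertices.

*The likelihood.* All transcripts have the same length, and no fragment meets two modules. Up to constants, the population log-likelihood is thus a sum of one function for each module. That function is

$$(n+h)\Phi+\Psi+\Delta,\qquad\Phi=(1-w)\,\mathbb E\log p(\text{path})+w\,\mathbb E\log p(o,d).\tag{7}$$

Indeed, at $n$ fragment positions one mate shows the whole path. At $h$ positions the middle lies inside the gap, and the pair shows only $(o,d)$. The other $4m$ positions that meet the middle contribute $\Delta$, each with a term between $\mathbb E\log p(\text{path})$ and $0$. The remaining positions contribute $\Psi$, which is maximal when $o$ and $d$ are each uniform.

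*An ascent map.* For positive weights $\alpha$, define a distribution $\pi_\alpha$ on paths as follows. With probability $1-w$, draw from the truth. Otherwise choose $j$ uniformly and draw from $p_\alpha(\cdot\mid o_j,d_j)$. Let $T\alpha$ be the weights of the flow of $\pi_\alpha$. Jensen's inequality gives the usual EM bound

$$\Phi(T\alpha)-\Phi(\alpha)\ge\sum_v\pi_\alpha(v)\,\mathrm{KL}\big((T\alpha)_v\,\|\,\alpha_v\big),\tag{8}$$

where $\pi_\alpha(v)$ is the probability of visiting $v$ and $\alpha_v$ is the vector of weights leaving $v$.

*A trapping region.* Let $\mathcal K$ be the compact set of weights defined by the middle column below. All weights in $\mathcal K$ are positive.

| Weight | Bound defining $\mathcal K$ | Bound for $T\alpha$ |
|---|---|---|
| Choice of an origin | $\ge 1/(2m+2)$ | $=1/(m+1)$ |
| Express edge from an origin | $\ge w/2$ | $\ge 3w/4$ |
| Local edge from an origin | $[1/(4m),\,2/m]$ | $[1/(2m),\,1/m]$ |
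| Exit | $[1/(4m),\,4/(wm)]$ | $[1/(2m),\,2/(wm)]$ |

To verify the last column, let $\alpha\in\mathcal K$. Given $o_j$, the express path has probability at least $\frac w2(1-\frac4{wm})^m\ge\frac w2\exp(-8/w)$. Each local path has probability at most $8/(wm^2)$. By (6), each local path therefore has probability at most $1/(4m)$ given $(o_j,d_j)$.

In units of $1/[m(m+1)]$, the measure $\pi_\alpha$ thus gives each local path a mass in $[1/2,1]$ and each express path a mass in $[3wm/4,wm]$. Each origin has mass $m$, and each $v_{i,t}$ lies on one path of each kind. The last column follows. The masses $1-w$ and $wm$ show in the same way that $\mathcal K$ is nonempty.

On the boundary of $\mathcal K$, the map $T$ moves some weight by at least $1/(4m)$, at a vertex with $\pi_\alpha(v)\ge1/[m(m+1)]$. By (8) and Pinsker's inequality,

$$\max_{\mathcal K}\Phi-\max_{\partial\mathcal K}\Phi\ge\frac1{16m^4}.$$

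Let $\hat\alpha$ maximize $\Phi$ on $\mathcal K$. By (8), $T\hat\alpha=\hat\alpha$. Its flow is then that of $\pi_{\hat\alpha}$, under which $o$ and $d$ are uniform. Hence $\hat\alpha$ also maximizes $\Psi$.

On $\mathcal K$, every local path has probability at least $(4m)^{-3}$, so $-12m\log(4m)\le\Delta\le0$. For large $L$, we have $(n+h)/(16m^4)\ge m^2/16>12m\log(4m)$. Function (7) is therefore larger at $\hat\alpha$ than anywhere on $\partial\mathcal K$, and it has a local maximum in the interior of $\mathcal K$.

*Conclusion.* By continuity, this strict inequality survives a small perturbation of the true weights that makes them all positive. The gene is then regular. The true weights maximize every term of (7), and they are the unique maximizer of $\mathbb E\log p(\text{path})$. They lie outside $\mathcal K$.

Choosing, in each module, either the true weights or the local maximum in $\mathcal K$ gives $2^r$ local maxima, of which only one is global. In a module with weights in $\mathcal K$, the local paths have total probability at most $8/(wm)<\frac12L^{-1/7}$. For a small enough perturbation, their true probability exceeds $1-\frac12L^{-1/7}$. This proves the bound on total variation. Each module has $O(m^3)=O(\sqrt L)$ vertices. ∎
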